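\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assn}{Assumption A}
\newcommand{\vc}{\mbox{\bf vec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vg}{\bm\gamma}
\newcommand{\vS}{\bm\Sigma}
\newcommand{\vp}{\bm\psi}
\newcommand{\vm}{\bm\mu}
\newcommand{\vxi}{\bm\xi}
\newcommand{\vx}{\bm x}
\newcommand{\vu}{\bm u}
\newcommand{\vh}{\bm h}
\newcommand{\vQ}{\bm Q}
\newcommand{\vH}{\bm H}
\newcommand{\vV}{\bm V}
\newcommand{\vX}{\bm X}
\newcommand{\vZ}{\bm Z}
\newcommand{\vI}{\bm I}

\begin{document}

\title{Efficient Change Point Estimation in Panel Data with Time-Varying Individual Effects and Unknown Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
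Boldea, Drepper and Gan showed that change points in a panel regression with time-varying individual effects can be estimated consistently when the number of periods $T$ and the sizes of the changes are fixed. This paper determines how well they can be estimated. The benchmark is an oracle that observes the coefficient path in Gaussian noise with known covariance. We construct an estimator whose probability of missing the exact set of change points is at most four times that of the oracle, plus a chosen tolerance, at the cost of an arbitrarily small fraction of the $N$ individuals. The bound holds in finite samples, for any number, spacing and size of changes, under unknown serial dependence and with slightly more than two moments of the regression scores. A matching local lower bound holds at every distribution. For well-conditioned covariances, the benchmark is attainable in general if and only if $T=o(N)$. Two applications give the exact constant in the signal needed to reach a given error probability.
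\end{abstract}

\section{Introduction}

In a regression of household spending on income, the researcher does not observe expectations, health or access to credit. These individual effects move over time and are correlated with the regressors, so they bias the estimated coefficients. They also make the estimation errors of different periods correlated in an unknown way, and they often have heavy tails. The bias is known to be compatible with consistent change point estimation. This paper shows that, to first order, neither the heavy tails nor our ignorance of the correlation need cost any accuracy.

Our starting point is Theorem 1 of Boldea, Drepper and Gan (2018), henceforth BDG. It states that ordinary least squares (OLS), combined with an information criterion, consistently estimates the number and dates of changes in the pseudo-true coefficients, for fixed $T$ and fixed changes. Other consistency results are due to Bai (2010) for means, Qian and Su (2016) for fixed effects, and Li, Qian and Su (2016), Kaddoura and Westerlund (2023) and Ditzen, Karavias and Westerlund (2025) for interactive effects. Closest to our question is Kaddoura (2026), who works with fixed effects and weakly dependent errors. As part of a theory for kinks, he shows that exact dating of a change of size $\Delta$ requires $N\Delta^2\to\infty$, and that an information criterion attains this up to a factor of order $\log T$.

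Much finer results are available for independent Gaussian or sub-Gaussian noise. They include optimal rates (Verzelen et al.\ 2023), phase diagrams (Ke, Jin and Fan 2014) and, for one sparse change in a panel of means, exact error exponents (Reale, Price and Robertson 2027). Under dependence and heavy tails, the results we know of give rates without sharp constants; see for example Cho and Kirch (2022).

The main result of this paper is that \textit{any guarantee for exact recovery in the Gaussian model with known covariance carries over to the panel model, with the same leading constant in the required signal}. Let $\vS/N$ be the asymptotic covariance of the period-by-period OLS estimators. Let $R(\Theta,\vV)$ be the minimax probability of missing the set of change points when a path in $\Theta$ is observed in $\mathcal N(0,\vV)$ noise. Our estimator does not know $\vS$, yet on $\Theta$ it satisfies
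\[
P(\text{wrong number or any wrong date})\le 4R\{\Theta,(1+\delta)\vS/N\}+\alpha .
\]
Here $\Theta$ is any set of paths, and for well-conditioned $\vS$ it suffices that $N$ exceeds a constant times $T\log(1/\alpha)$. The comparison is made at the actual covariance, not at a worst case.

We also show that this result is sharp in two respects. The benchmark cannot be beaten in a neighborhood of any distribution, and it ceases to be attainable once $T$ is proportional to $N$, however small the proportion.

The method combines several known ideas. The product in Lemma \ref{lem1} extends the Poisson estimator of an exponential (Bhanot and Kennedy 1985; Beskos et al.\ 2006). Our two lemmas rest on the common Hilbert space structure of Gaussian and Poisson functionals (It\^o 1956; Last and Penrose 2011), and Lemma \ref{lem2} uses the duality behind the bound of Barankin (1949). Kunisky (2021) makes related second-moment comparisons between exponential families. Bias removal by randomized truncation is as in Rhee and Glynn (2015). The preliminary estimators use standard devices from robust estimation, where Gaussian-type error bounds for means and covariances are well known (Catoni 2012; Lugosi and Mendelson 2019; Oliveira and Rico 2024). What is new, to our knowledge, is the two-sided comparison of error probabilities, with the exact range of $T$ in which it holds.

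Section 2 presents the estimator and the main theorem, Section 3 the lower bounds, and Section 4 explicit conditions and two applications. Section 5 concludes, and Appendix A contains the proofs.

\textbf{Notation: } A \textbf{path} is a vector $\vg=\vc_{1:T}(\vg_t)\in\mathbb R^{pT}$, where $\vc$ stacks its arguments. Its set of change points is $B(\vg)=\{t<T:\vg_t\ne\vg_{t+1}\}$, and $\mathcal V_B$ is the linear space of paths with $B(\vg)\subseteq B$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_q$ for the $\mathcal L_q$ norm, $\preceq$ for the positive semidefinite order, and pd for positive definite. The $t$-th diagonal $p\times p$ block of $\vS$ is $\vS_{tt}$, and $\Phi$ is the standard normal distribution function.

\section{Change point estimation}

Consider the model
\begin{equation}\label{model}
y_{it}=\vx_{it}'\bm\beta_t^0+c_{it}+\epsilon_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T,
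\end{equation}
where $\vx_{it}$ is $p\times1$, $E(\vx_{it}\epsilon_{it})=0$, and the unobserved effects $c_{it}$ may be correlated with the regressors. Define
\[
\vQ_t=E(\vx_{it}\vx_{it}'),\qquad \vg_t^0=\bm\beta_t^0+\vQ_t^{-1}E(\vx_{it}c_{it}),\qquad
\vp_{it}=\vQ_t^{-1}\vx_{it}(y_{it}-\vx_{it}'\vg_t^0).
\]
The scores $\vp_i=\vc_{1:T}(\vp_{it})$ have mean zero. As in BDG, the target is the set $B^0=B(\vg^0)$ of changes in the pseudo-true coefficients. Its size $m^0\in\{0,\ldots,T-1\}$ is unknown.

\begin{assn}\label{a1}
For some $q>2$ and $K<\infty$: (i) individuals are independent, and $\vQ_t$, $\vg_t^0$ and the pd matrix $\vS=E(\vp_i\vp_i')$ do not depend on $i$; (ii) $\|\vQ_t^{-1}\|\le K$ and $\|\vx_{it}\|_{2q}\le K$; (iii) $\|\vu'\vp_i\|_q^2\le K\,\vu'\vS\vu$ for all $\vu$.
\end{assn}

No stationarity, mixing or factor structure is assumed over time, and $\vQ_t$ may vary within regimes. For a fixed distribution, A\ref{a1}(iii) only asks for $q$ moments. The length of the panel enters through
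\[
\kappa=\tr(\vS)/\lambda_{\min}(\vS)\ge pT .
\]
If the scores have bounded variances and $\lambda_{\min}(\vS)$ is bounded away from zero, then $\kappa$ is of order $T$. This allows fixed effects, bounded interactive effects and long memory.

\textbf{The benchmark.} An oracle observes $\vX\sim\mathcal N(\vg,\vV)$ and knows $\vV$. A \textit{Gaussian rule} $\bm\phi_{\vV}$ maps $\vX$ measurably to a probability vector indexed by the subsets of $\{1,\ldots,T-1\}$. Its error probability, and the minimax error over a set of paths $\Theta$, are
\[
r(\vg,\vV)=1-E\,\phi_{\vV,B(\vg)}(\vX),\qquad R(\Theta,\vV)=\min_{\bm\phi_{\vV}}\ \sup_{\vg\in\Theta}r(\vg,\vV).
\]
The minimum exists by weak-$*$ compactness. Since the oracle can add noise to $\vX$, $R$ is nondecreasing in $\vV$.

\textbf{The estimator.} Choose a Gaussian rule for each pd $\vV$, a slack $\delta\in(0,1)$ and a tolerance $\alpha\in(0,1/2]$. Put
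\[
\eta=\delta/100,\quad L=\lceil\log(5/\alpha)\rceil,\quad s=\lfloor\eta N/(32L)\rfloor,\quad \pi=\eta/s,\quad n=(1-20\eta)N.
\]
A \textit{block} is a group of $s$ individuals. No individual is used twice.

\textit{1. Preliminary estimates.} Let $\tilde\vg$ be the entrywise median, over $32L$ blocks, of the period-by-period OLS estimates (set to zero when undefined). Let $\tilde\vQ_t$ be the entrywise median, over $32L$ further blocks, of the averages of $\vx_{it}\vx_{it}'$. For all other individuals define
\[
\bm g_i=\vc_{1:T}\{\tilde\vQ_t^{-1}\vx_{it}(y_{it}-\vx_{it}'\tilde\vg_t)\}.
\]

\textit{2. Covariance.} Let $G(\vu)$ be the average of $\min\{(\vu'\bm g_i)^2,b\}$ over $\lfloor\eta N\rfloor$ individuals, where $b=\{N/(T+L)\}^{1/4}$. Let $\tilde\vS$ be the first pd matrix $\bm S$ with rational entries, in a fixed enumeration, that minimizes $\sup_{\vu'\bm S\vu=1}|G(\vu)-1|$ to within $1/N$. Set $\tilde\vV=(1+\eta)\tilde\vS/n$.

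\textit{3. Bias removal.} Keep $\lceil14\eta N\rceil$ individuals in reserve, and renumber the others $i=1,2,\ldots$. Draw independent $J_i$ with $P(J_i=0)=1-\pi$ and $P(J_i=j)=\pi2^{-j}$ for $j\ge1$. If $J_i=0$, put $\bm U_i=0$. If $J_i=j\ge1$, take $j+1$ new blocks from the reserve and put
\[
\bm U_i=\pi^{-1}2^j\,\vc_{1:T}(\vH_{jt}\cdots\vH_{1t}\,\bar{\bm g}_t).
\]
Here $\bar{\bm g}$ is the average of the vectors $\bm g$ over one block, and $\vH_{1t},\ldots,\vH_{jt}$ are the averages of $\vI_p-\tilde\vQ_t^{-1}\vx_{lt}\vx_{lt}'$ over the individuals $l$ of the other $j$ blocks. Set $\vZ_i=\bm g_i+\bm U_i$.

\textit{4. Selection.} Let $\bm F(\vg)$ be the expectation of $\bm\phi_{\tilde\vV}(\vX)$ under $\vX\sim\mathcal N(\vg,\tilde\vV)$, a smooth function of $\vg$. Draw an independent $M\sim\text{Poisson}(n)$ and set
\begin{equation}\label{est}
\hat{\bm F}=\Big\{\prod_{i=1}^M(1+n^{-1}\vZ_i'\nabla)\Big\}\bm F(\vg)\Big|_{\vg=\tilde\vg},\qquad \hat B=\arg\max_B\hat F_B,\qquad \hat m=|\hat B|,
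\end{equation}
where $\vZ_i'\nabla$ is the derivative in the direction $\vZ_i$. Ties are broken in a fixed order. If some $\tilde\vQ_t$ is singular or we run out of individuals, set $\hat B=\emptyset$.

The next lemma is the reason for \eqref{est}. It involves only two moments and does not depend on the dimension.

\begin{lemma}\label{lem1}
Let $\vX\sim\mathcal N(\vm,\vV)$ with $\vV$ pd, let $f$ be bounded and measurable, and let $F(\bm\theta)=Ef(\bm\theta+\vX-\vm)$. Suppose that $\vZ_1,\vZ_2,\ldots$ are adapted to a filtration $(\mathcal F_i)$, with $E(\vZ_i|\mathcal F_{i-1})=\vm$ and $E(\vZ_i\vZ_i'|\mathcal F_{i-1})\preceq n\vV$. Let $M\sim\text{Poisson}(n)$ be independent of them. Then $\hat F=\{\prod_{i\le M}(1+n^{-1}\vZ_i'\nabla)\}F(0)$ satisfies $E\hat F^2\le Ef(\vX)^2$.
\end{lemma}

\begin{theorem}\label{theo1}
There is a constant $C=C(\delta,p,q,K)$ such that, under A\ref{a1} and $N\ge C\kappa\log(1/\alpha)$:\\
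(i) For any choice of Gaussian rules,
\[
P(\hat B\ne B^0)\le4\sup\big\{r(\vg^0,\vV):\ \vS/N\preceq\vV\preceq(1+\delta)\vS/N\big\}+\alpha .
\]
(ii) If the rules are minimax over a set $\Theta$ and $\vg^0\in\Theta$, then
\[
P(\hat B\ne B^0)\le4R\{\Theta,(1+\delta)\vS/N\}+\alpha .
\]
(iii) Both bounds also hold if $\vS$ in A\ref{a1} is only a known pd upper bound, $E(\vp_i\vp_i')\preceq\vS$ for all $i$, and we take $\tilde\vS=\vS$.
\end{theorem}

The event $\hat B=B^0$ means that the number of changes and all their dates are correct. On this event, any regime-wise slope estimator equals its version with known dates. Part (i) says that whatever a Gaussian rule achieves, including adaptation to the number or size of the changes, is inherited by $\hat B$. Part (ii) gives one estimator that matches the minimax oracle for every $\vS$ at once.

A central limit theorem would not give these bounds. The dimension $pT$ may be a small multiple of $N$, the decision regions are arbitrary, and the error probabilities may be exponentially small although the data have polynomial tails. Instead, \eqref{est} reproduces the oracle's vector of decisions with no larger mean squared error. Since the correct vector consists of zeros and a one, mean squared error controls the probability of a mistake.

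\section{Lower Bounds and the Length of the Panel}

If $\vx_{it}=1$ and the data are Gaussian, the vector of period means is sufficient and has distribution $\mathcal N(\vg^0,\vS/N)$. So no estimator beats $R(\Theta,\vS/N)$ in that model, for any $\Theta$ or $\vS$. We now show that the benchmark also binds near every other distribution, with arbitrary regressors. The tool is a converse of Lemma \ref{lem1}.

\begin{lemma}\label{lem2}
Let $\vxi$ be a bounded random vector with mean zero under a law $P$. Let $\mathcal H$ be a set of vectors $\vh$ with $|\vh'\vxi|\le1/2$ and $nE\{\vxi\vxi'/(1+\vh'\vxi)\}\preceq\sigma^{-2}\vI$. Let $\check B$ be an estimator based on a Poisson$(n)$ number of independent draws from $(1+\vh'\vxi)\,dP$. Then there is a function $B^*$ of $\bm Y\sim\mathcal N(\vh,\sigma^2\vI)$ such that $P_{\vh}(B^*\ne B)\le4P_{\vh}(\check B\ne B)$ for all $\vh\in\mathcal H$ and all $B$.
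\end{lemma}

\begin{theorem}\label{theo2}
For $\delta\in(0,1)$ there is $C=C(\delta,p,q,K)$ with the following property. Let the law $P$ of one individual satisfy A\ref{a1}. Suppose that $\|\vS^{-1/2}(\vg-\vg^0)\|\le d$ for all $\vg\in\Theta$, where $C\kappa d^2\le1$. Then there are laws $P_{\vg}$, $\vg\in\Theta\cup\{\vg^0\}$, with $P_{\vg^0}=P$, such that:\\
(i) $P_{\vg}$ has pseudo-true path $\vg$, and $|dP_{\vg}/dP-1|\le\delta$. It satisfies A\ref{a1} with $C$ in place of $K$ and with a covariance between $(1-\delta)\vS$ and $(1+\delta)\vS$.\\
(ii) Every estimator $\check B$ based on $N$ independent individuals satisfies
\[
\sup_{\vg\in\Theta}P_{\vg}\{\check B\ne B(\vg)\}\ge\tfrac14\,\Phi\Big(\Phi^{-1}\big[R\{\Theta,(1-\delta)\vS/N\}\big]-Cd^2\sqrt{\kappa N}\Big)-e^{-N/C}.
\]
\end{theorem}

The term in $d^2$ is a second-order correction, due to the nonlinearity of $\vg^0$ as a function of the law. Apart from it and the exponential remainder, the bound is $R/4$, against $4R$ in Theorem \ref{theo1}. In this sense $R$ plays the role for change points that the bound of Chamberlain (1987) plays for coefficients.

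When $\kappa$ is of order $T$ and $T=o(N)$, Theorem \ref{theo1} applies eventually for every $\delta$, with $\alpha=T/N\to0$. Hence $\hat B$ is consistent whenever the oracle with covariance $(1+\delta)\vS/N$ is. This range of $T$ cannot be extended.

\begin{theorem}\label{theo3}
Let $N\to\infty$ with $T\ge\tau N$ for some $\tau>0$, and put $\delta=\tau/(16\tau+4)$. Consider Gaussian panels with $\vx_{it}=1$. There are sets $\Theta_N$ of paths with two change points, and sets $\mathcal S_N$ of covariances with eigenvalues in $[1/3,5]$, such that
\[
\sup_{\vS\in\mathcal S_N}R\{\Theta_N,(1+\delta)\vS/N\}\to0,\qquad\text{but}\qquad
\liminf_{N\to\infty}\ \inf_{\check B}\sup_{\vg\in\Theta_N,\,\vS\in\mathcal S_N}P\{\check B\ne B(\vg)\}\ge2\delta .
\]
\end{theorem}

The loss comes from not knowing the covariance. It is of the kind computed by Reed, Mallett and Brennan (1974) for estimated linear filters.

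\section{Explicit Conditions and Two Applications}

For a candidate set $B$, let $k(B)=|B^0\setminus B|$ and define
\[
D(B)=\min_{\vg\in\mathcal V_B}\|\vS^{-1/2}(\vg^0-\vg)\|,\qquad
\rho_k=\sqrt{2pk}+\sqrt{4k\log(2T)+2\log(1/\alpha)}.
\]
Distances of this kind, and the chi-square bounds that go with them, are standard in subset selection with Gaussian or sub-Gaussian errors (Shen, Pan and Zhu 2012; Guo, Zhu and Fan 2020). Theorem \ref{theo1} makes them available in model \eqref{model}.

\begin{theorem}\label{theo4}
There are Gaussian rules, depending only on $p$, $T$ and $\alpha$, for which the following holds under the conditions of Theorem \ref{theo1}. If $ND(B)^2>4(1+\delta)\rho_{k(B)}^2$ for every $B$ with $|B|<m^0$, then
\[
P(\hat B\ne B^0)\le3\alpha+4\sum_{B\ne B^0,\ |B|=m^0}P\Big\{\chi^2_{2pk(B)}\ge\frac{ND(B)^2}{4(1+\delta)}\Big\}.
\]
\end{theorem}

We apply this result in two settings, both with $m^0\ge1$. Let $D$ be the minimum of $D(B)$ over $B\ne B^0$ with $|B|\le m^0$. Let $\Delta$ be the smallest Euclidean norm of a change, and $\ell$ the length of the shortest regime.

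\textbf{(a) Short panels.} $T$ is bounded.

\textbf{(b) Longer panels with fixed effects and short memory.} $m^0$ is bounded, $\ell\to\infty$, $N\Delta^2\ell/\log T\to\infty$, and $K^{-1}\vI\preceq\vS\preceq K(\vI+\bm1\bm1'\otimes\vI_p)$, where $\bm1$ is the $T\times1$ vector of ones.

\begin{corollary}\label{cor}
Let A\ref{a1} hold with fixed $p,q,K$. Fix $\delta\in(0,1/2)$, and let $\alpha\to0$ with $\kappa\log(1/\alpha)=o(N)$.\\
(i) In setting (a) or (b), if $ND^2\ge8(1+2\delta)\log(1/\alpha)$, then the estimator of Theorem \ref{theo4} has $P(\hat B\ne B^0)\le4\alpha$ for large $N$.\\
(ii) Let individuals have a common law $P$, with $ND^2\le8(1-2\delta)\log(1/\alpha)$. Then there is a law $P'$ as in Theorem \ref{theo2}(i), with a different set of at most $m^0$ change points, such that for any estimator the larger of its error probabilities under $P$ and $P'$, divided by $\alpha$, tends to infinity.
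\end{corollary}

Thus the constant $8$ is exact at each distribution, and it is attained without knowing $m^0$ or $\vS$.

\textbf{Comparison with OLS.} Under the primitive assumptions of BDG (their A2, with fixed $T$ and fixed changes), Theorem \ref{theo1}(iii) applies for large $N$ with $\vS=(\log N)\vI$. Taking $\alpha=\exp(-N/\log^2N)$ in Theorem \ref{theo4} gives the right number and dates with probability at least $1-4\alpha$, whereas BDG obtain probability tending to one.\footnote{The high-level assumption A1 of BDG also permits weak cross-section dependence, which we do not cover. In the arXiv version it puts no rate on $N^{-1}\sum_i\vx_{it}c_{it}$, and some rate is needed to estimate $m^0$ by their criterion. With $T=3$, $m^0=1$, $\vx_{it}=1$, standard normal errors and $c_{it}=t\,i^{-1/4}$, a spurious change lowers the average squared residual by order $N^{-1/2}$, more than the BIC or HQIC penalty.}

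The gain can also be the difference between consistency and failure. Let $T=4$, $\vx_{it}=1$ and
\[
y_{it}=N^{-3/8}1\{t>1\}+N^{1/4}\lambda_it+\epsilon_{it},
\]
with independent standard normal $\lambda_i$ and $\epsilon_{it}$. The period means satisfy $N^{1/4}\bar y_t=\sqrt N\bar\lambda\,t+o_p(1)$. So OLS with known $m^0=1$ selects the wrong date $2$ with probability tending to one. Here $\kappa=4+30\sqrt N$. Also, $ND^2$ is of order $N^{1/4}$, because $(0,1,1,1)'$ is not a linear combination of a constant, a trend and a step at one other date. By Corollary \ref{cor} with $\alpha=1/N$, our estimator errs with probability at most $4/N$ for large $N$.

\section{Conclusion}

We showed that estimating change points in a panel with time-varying individual effects is, to first order, exactly as hard as estimating them in Gaussian noise with known covariance. For well-conditioned covariances this holds throughout the range $T=o(N)$, and not beyond it. The estimator is randomized and involves derivatives of high order. It establishes what is attainable, and we make no claim that it is cheap to compute. A fast version, and an extension to dependent individuals, are left open.

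\section*{Bibliography}
Bai, J. (2010). Common breaks in means and variances for panel data. \textit{Journal of Econometrics} 157, 78-92.\\
Barankin, E. W. (1949). Locally best unbiased estimates. \textit{Annals of Mathematical Statistics} 20, 477-501.\\
Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \textit{Journal of the Royal Statistical Society B} 68, 333-382.\\
Bhanot, G. and Kennedy, A. D. (1985). Bosonic lattice gauge theory with noise. \textit{Physics Letters B} 157, 70-76.\\
Boldea, O., Drepper, B. and Gan, Z. (2018). Change point estimation in panel data with time-varying individual effects. arXiv:1808.03109. Published in \textit{Journal of Applied Econometrics} 35 (2020), 712-727.\\
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \textit{Annales de l'Institut Henri Poincar\'e B} 48, 1148-1185.\\
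Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \textit{Journal of Econometrics} 34, 305-334.\\
Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \textit{Annals of the Institute of Statistical Mathematics} 74, 653-684.\\
Ditzen, J., Karavias, Y. and Westerlund, J. (2025). Multiple structural breaks in interactive effects panel data models. \textit{Journal of Applied Econometrics} 40, 74-88.\\
Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.\\
It\^o, K. (1956). Spectral type of the shift transformation of differential processes with stationary increments. \textit{Transactions of the American Mathematical Society} 81, 253-263.\\
Kaddoura, Y. (2026). Estimating kinks in panel data models. arXiv:2608.07162.\\
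Kaddoura, Y. and Westerlund, J. (2023). Estimation of panel data models with random interactive effects and multiple structural breaks when $T$ is fixed. \textit{Journal of Business \& Economic Statistics} 41, 778-790.\\
Ke, Z. T., Jin, J. and Fan, J. (2014). Covariate assisted screening and estimation. \textit{Annals of Statistics} 42, 2202-2242.\\
Kunisky, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. \textit{Proceedings of the 34th Conference on Learning Theory}.\\
Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \textit{Probability Theory and Related Fields} 150, 663-690.\\
Li, D., Qian, J. and Su, L. (2016). Panel data models with interactive fixed effects and multiple structural breaks. \textit{Journal of the American Statistical Association} 111, 1804-1819.\\
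Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. \textit{Annals of Statistics} 47, 783-794.\\
Oliveira, R. I. and Rico, Z. F. (2024). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. \textit{Annals of Statistics} 52, 1953-1977.\\
Qian, J. and Su, L. (2016). Shrinkage estimation of common breaks in panel data models via adaptive group fused Lasso. \textit{Journal of Econometrics} 191, 86-109.\\
Reale, M., Price, C. and Robertson, B. (2027). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.\\
Reed, I. S., Mallett, J. D. and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. \textit{IEEE Transactions on Aerospace and Electronic Systems} 10, 853-863.\\
Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \textit{Operations Research} 63, 1026-1043.\\
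Shen, X., Pan, W. and Zhu, Y. (2012). Likelihood-based selection and sharp parameter estimation. \textit{Journal of the American Statistical Association} 107, 223-232.\\
Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.\\
Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \textit{Annals of Statistics} 51, 1586-1610.

\section*{Appendix A}

Throughout, $C$ denotes constants that depend only on $(\delta,p,q,K)$. We use three facts.

\textbf{(F1)} The entrywise product $\circ$ of positive semidefinite matrices is positive semidefinite (Schur's theorem).

\textbf{(F2)} The functions $\vx\mapsto e^{\vu'\vx}$ span a dense subspace of $\mathcal L_2$ of any nondegenerate Gaussian law. Indeed, a function orthogonal to all of them defines a signed measure with zero Laplace transform.

\textbf{(F3)} Let $\bm e_B$ be the unit vector indexed by $B$. A probability vector $\bm\phi$ satisfies $\|\bm\phi-\bm e_B\|^2\le2(1-\phi_B)$. Any vector $\bm v$ with $v_{B'}\ge v_B$ for some $B'\ne B$ satisfies $\|\bm v-\bm e_B\|^2\ge(1-v_B)^2+v_{B'}^2\ge1/2$.

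\begin{proof}[Proof of Theorem \ref{theo1}]
Here $o(1)$ denotes a nonrandom quantity that tends to zero as $N/(\kappa L)\to\infty$, uniformly for given $(\delta,p,q,K)$. We take this ratio large enough, which the hypothesis allows. Note that $T/s\le\kappa/s=o(1)$ and $1/b=o(1)$.

\textbf{Part (i). Step 1 (medians).} Suppose that each of $32L$ independent vectors is within $a$ of a target, in a coordinate-weighted Euclidean norm, with probability at least $7/8$. By Hoeffding's inequality, with probability at least $1-e^{-L}$, at least $24L$ of them are within $a$; call these good. In each coordinate, at least $16L$ vectors, and hence at least $8L$ good ones, have an absolute error no smaller than that of the median. The squared error of the median is thus at most $(8L)^{-1}$ times the sum of the squared errors of the good vectors. Summing over coordinates, the entrywise median is within $2a$ of the target.

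Let $\hat\vQ_t$ and $\bar\vp$ be the averages of $\vx_{it}\vx_{it}'$ and $\vp_i$ over a block. By Markov's inequality, with probability at least $7/8$,
\[
\sum_t\|\hat\vQ_t-\vQ_t\|^2\le CT/s=o(1)\qquad\text{and}\qquad\|\bar\vp\|^2\le C\tr(\vS)/s.
\]
The OLS error in period $t$ is $\hat\vQ_t^{-1}\vQ_t\bar\vp_t$. Hence $\vm=\vg^0-\tilde\vg$ satisfies $\|\vm\|^2\le C\tr(\vS)/s$ with probability at least $1-e^{-L}$.

Condition on such a $\tilde\vg$ and put $w_t=\tr(\vS_{tt})+s\|\vm_t\|^2$. Then $w_t\ge\lambda_{\min}(\vS)$ and $\sum_tw_t\le C\tr(\vS)$. The median bound for the second set of blocks, with weights $w_t$, gives $\sum_tw_t\|\tilde\vQ_t-\vQ_t\|^2\le C\tr(\vS)/s$ with probability at least $1-e^{-L}$. In particular $\max_t\|\tilde\vQ_t-\vQ_t\|^2\le C\kappa/s$, so $\|\tilde\vQ_t^{-1}\|\le C$. With $\vH_t=\vI_p-\tilde\vQ_t^{-1}\vQ_t$, we obtain
\begin{equation}\label{pilot}
\sum_tw_t\le C\tr(\vS),\qquad\sum_tw_t\|\vH_t\|^2\le C\tr(\vS)/s,\qquad\max_t\|\vH_t\|=o(1).
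\end{equation}
From now on we condition on preliminary estimates with these properties. Since $\bm g_{it}=(\vI_p-\vH_t)\vp_{it}+\tilde\vQ_t^{-1}\vx_{it}\vx_{it}'\vm_t$,
\begin{equation}\label{gi}
E\bm g_{it}=(\vI_p-\vH_t)\vm_t,\qquad E\|\bm g_i-\vp_i\|^2\le C\tr(\vS)/s=o(1)\lambda_{\min}(\vS).
\end{equation}

\textbf{Step 2 (covariance).} For $n_0$ independent observations and a class of sets of VC dimension $v$, the empirical frequencies are uniformly within $C\sqrt{(v+L)/n_0}$ of their expectations with probability at least $1-e^{-L}$. This follows from Theorem 8.3.23 of Vershynin (2018), whose symmetrization proof uses only independence, and the bounded differences inequality. The sets $\{\bm g:(\vu'\bm g)^2>z\}$ are unions of two half-spaces, so $v\le CT$. Integrating over $z\in[0,b]$ gives, with probability at least $1-e^{-L}$,
\[
\sup_{\vu}|G(\vu)-EG(\vu)|\le Cb\sqrt{(T+L)/N}=C/b .
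\]
Let $\vu'\vS\vu\le2$. By A\ref{a1}(iii), $E\min\{(\vu'\vp_i)^2,b\}$ is within $Cb^{1-q/2}$ of $\vu'\vS\vu$. By \eqref{gi}, $\|\vu'(\bm g_i-\vp_i)\|_2=o(1)$. Since $z\mapsto\min(|z|,\sqrt b)$ is $1$-Lipschitz, it follows that
\begin{equation}\label{G}
\sup_{\vu'\vS\vu\le2}|G(\vu)-\vu'\vS\vu|\le o(1).
\end{equation}
The criterion defining $\tilde\vS$ is therefore $o(1)$ at $\vS$, and hence also at $\tilde\vS$. So $\vu'\tilde\vS\vu=1$ implies $|G(\vu)-1|\le o(1)$. As $G$ is nondecreasing along rays, \eqref{G} rules out $\vu'\vS\vu>2$, and then gives $|\vu'\vS\vu-1|\le o(1)$. Thus $\tilde\vS$ lies between $\{1\pm o(1)\}\vS$. Because $(1+\eta)/(1-20\eta)<1+\delta$,
\begin{equation}\label{V}
(1+\eta/2)\vS\preceq n\tilde\vV,\qquad\vS/N\preceq\tilde\vV\preceq(1+\delta)\vS/N.
\end{equation}
We also condition on such a $\tilde\vS$.

\textbf{Step 3 (moments of $\vZ_i$).} Extend the main sample and the reserve indefinitely by independent individuals satisfying A\ref{a1}, so that $\vZ_i$ is defined for all $i$. Let $\mathcal F_i$ be generated by the draws and individuals used in $\vZ_1,\ldots,\vZ_i$. In this step, expectations are conditional on $\mathcal F_{i-1}$. The blocks in $\bm U_i$ are new and independent, and $E\vH_{jt}=\vH_t$. By \eqref{pilot}, each $E\|\vH_{jt}\|^2$ is at most $a_t=2\|\vH_t\|^2+C/s\le1/4$. Also $E\|\bar{\bm g}_t\|^2\le Cw_t/s$. Hence
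\[
E\|\bm U_i\|^2\le\frac{C}{\pi s}\sum_tw_t\sum_{j\ge1}(2a_t)^j\le\frac C\eta\sum_tw_ta_t\le C\tr(\vS)/s .
\]
Together with \eqref{gi}, this gives $E\|\vS^{-1/2}(\vZ_i-\vp_i)\|^2\le o(1)$. By the triangle inequality and \eqref{V},
\[
E(\vZ_i\vZ_i')\preceq\{1+o(1)\}\vS\preceq n\tilde\vV .
\]
The mean is exact: $E\vZ_{it}=\sum_{j\ge0}\vH_t^j(\vI_p-\vH_t)\vm_t=\vm_t$.

\textbf{Step 4 (comparison).} Apply Lemma \ref{lem1} to each coordinate of $\vx\mapsto\bm\phi_{\tilde\vV}(\tilde\vg+\vx)-\bm e_{B^0}$. The operator in \eqref{est} leaves constants unchanged, and $\tilde\vg+\vm=\vg^0$. Summing over coordinates and using (F3),
\[
E\|\hat{\bm F}-\bm e_{B^0}\|^2\le2r(\vg^0,\tilde\vV).
\]
By (F3) and Markov's inequality, the estimator based on the extended sample errs with conditional probability at most $4r(\vg^0,\tilde\vV)$.

\textbf{Step 5 (sample size).} The main sample has at least $(1-18\eta)N$ individuals. By Chernoff's bound, $M$ exceeds this number with probability at most $e^{-N/C}\le e^{-L}$. The vector $\bm U_i$ uses $A_i=(J_i+1)1\{J_i\ge1\}$ blocks, and $E(3/2)^{A_i}\le1+4.5\pi$. Thus
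\[
P\Big(\sum_{i\le N}A_i>14\pi N\Big)\le\exp\{(4.5-14\log1.5)\pi N\}\le e^{-\pi N}\le e^{-L}.
\]
Since $14\pi Ns=14\eta N$, the extension is not used outside these two events. The five exceptional events in Steps 1, 2 and 5 have total probability at most $5e^{-L}\le\alpha$. With \eqref{V}, this proves (i).

\textbf{Part (ii).} For minimax rules, $r(\vg^0,\vV)\le R(\Theta,\vV)$, which is nondecreasing in $\vV$.

\textbf{Part (iii).} Now \eqref{V} is immediate, and the other steps use only $E(\vp_i\vp_i')\preceq\vS$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
We first prove the inequality for a finite sum $f(\vx)=\sum_ja_j\exp(\vu_j'\vx-\vu_j'\vV\vu_j/2)$. Then
\[
F(\bm\theta)=\sum_ja_je^{\vu_j'\bm\theta},\qquad\hat F=\sum_ja_j\prod_{i\le M}(1+\vu_j'\vZ_i/n).
\]
Let $\bm W_i$ and $\bm W$ be the matrices with $(j,l)$ entries
\[
E\{(1+\vu_j'\vZ_i/n)(1+\vu_l'\vZ_i/n)\,|\,\mathcal F_{i-1}\}\qquad\text{and}\qquad1+\{(\vu_j+\vu_l)'\vm+\vu_j'\vV\vu_l\}/n .
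\]
The moment conditions give $0\preceq\bm W_i\preceq\bm W$. Let $\bm a_i$ have entries $a_j\prod_{l\le i}(1+\vu_j'\vZ_l/n)$, and let $\bm W^{\circ k}$ be the entrywise $k$-th power, with $\bm W^{\circ0}$ the matrix of ones. By (F1), for $1\le i\le k$,
\[
E(\bm a_i'\bm W^{\circ(k-i)}\bm a_i\,|\,\mathcal F_{i-1})=\bm a_{i-1}'(\bm W_i\circ\bm W^{\circ(k-i)})\bm a_{i-1}\le\bm a_{i-1}'\bm W^{\circ(k-i+1)}\bm a_{i-1}.
\]
Iterating from $i=k$ down to $i=1$ gives $E(\hat F^2|M=k)\le\bm a_0'\bm W^{\circ k}\bm a_0$. Since $Ez^M=e^{n(z-1)}$ for all real $z$,
\[
E\hat F^2\le\sum_{j,l}a_ja_l\exp\{(\vu_j+\vu_l)'\vm+\vu_j'\vV\vu_l\}=Ef(\vX)^2 .
\]

For general $f$, (F2) provides finite sums $f_k\to f$ in $\mathcal L_2\{\mathcal N(\vm,\vV)\}$. Every partial derivative of $F$ at $0$ equals $E\{f(\vX)\omega(\vX)\}$, where $\omega$ is a polynomial times the density ratio of $\mathcal N(0,\vV)$ to $\mathcal N(\vm,\vV)$. Such an $\omega$ is square integrable, so all derivatives of $F_k$ at $0$ converge to those of $F$. As $M$ is finite, $\hat F_k\to\hat F$ almost surely. Fatou's lemma completes the proof.
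\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Let $\bm f=\bm e_{\check B}$, and let $\vxi_1,\ldots,\vxi_M$ be the values of $\vxi$ in the sample. For every real vector $\bm\theta$, define $\bm F(\bm\theta)=E_0\{\bm f\prod_{i\le M}(1+\bm\theta'\vxi_i)\}$, where $E_0$ refers to sampling from $P$. Fix $\vh\in\mathcal H$ and put
\[
\Lambda_{\vu}=\prod_{i\le M}\Big(1+\frac{\vu'\vxi_i}{1+\vh'\vxi_i}\Big),\qquad\bm J=nE\frac{\vxi\vxi'}{1+\vh'\vxi}.
\]
A change of measure and the Poisson generating function give
\[
E_{\vh}(\bm f\Lambda_{\vu})=\bm F(\vh+\vu),\qquad E_{\vh}\Lambda_{\vu}=1,\qquad E_{\vh}(\Lambda_{\vu}\Lambda_{\bm v})=e^{\vu'\bm J\bm v}.
\]
Let $\Lambda^G_{\vu}$ be the density ratio of $\mathcal N(\vh+\vu,\sigma^2\vI)$ to $\mathcal N(\vh,\sigma^2\vI)$, so that $E_{\vh}(\Lambda^G_{\vu}\Lambda^G_{\bm v})=e^{\vu'\bm v/\sigma^2}$. The difference of the two kernels is $e^{\vu'\bm J\bm v}\{e^{\vu'(\sigma^{-2}\vI-\bm J)\bm v}-1\}$. It is positive semidefinite, by (F1) and the exponential series. By (F2), the map $\Lambda^G_{\vu}\mapsto\Lambda_{\vu}$ therefore extends to a linear contraction $\mathcal T$ between the two $\mathcal L_2$ spaces at $\vh$.

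The adjoint $\mathcal T^*$ is a contraction, and $\mathcal T^*1=1$ because $E_{\vh}\Lambda_{\vu}=1$. Put $\bm f^*=\mathcal T^*\bm f$, coordinatewise. Then, for every $B$,
\[
E_{\vh}\|\bm f^*(\bm Y)-\bm e_B\|^2\le E_{\vh}\|\bm f-\bm e_B\|^2=2P_{\vh}(\check B\ne B).
\]
Moreover, $\bm f^*$ has expectation $\bm F(\bm\theta)$ under $\mathcal N(\bm\theta,\sigma^2\vI)$ for every $\bm\theta$. By completeness of the Gaussian location family, $\bm f^*$ does not depend on $\vh$, up to null sets. Take $B^*=\arg\max_Bf^*_B(\bm Y)$ and apply (F3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
\textbf{Part (i).} Drop the index $i$, and let $\eta=\delta/100$ and $\bm w=\vS^{-1/2}\vp$. Unless stated otherwise, expectations and norms refer to $P$. Let $\vxi$ be $\bm w1\{\|\bm w\|\le a\sqrt T\}$ minus its mean, so that $E(\vxi\vxi')\preceq\vI$ and $\|\vxi\|\le2a\sqrt T$. For unit $\vu$, the inequalities of H\"older and Markov give $\|\vu'(\vxi-\bm w)\|_2^2\le K(p/a^2)^{1-2/q}$. Choose the constant $a$ so that this is at most $\eta^2$. Then $\bm A=E(\bm w\vxi')$ satisfies $\|\bm A-\vI\|\le\eta$.

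For $\vg\in\Theta\cup\{\vg^0\}$, let $\bm v=\vS^{-1/2}(\vg-\vg^0)$. Then $\|\vg-\vg^0\|^2\le d^2\tr(\vS)$, and
\[
\vS^{-1/2}\vc_{1:T}\{\vQ_t^{-1}\vx_t(y_t-\vx_t'\vg_t)\}=\bm w-\bm v-\bm\zeta,
\]
where $\bm\zeta=\vS^{-1/2}\vc_{1:T}\{\vQ_t^{-1}(\vx_t\vx_t'-\vQ_t)(\vg_t-\vg_t^0)\}$. We have $E\bm\zeta=0$ and $\|E(\bm\zeta\vxi')\|\le\|\bm\zeta\|_2\le Cd\sqrt\kappa$. Put $\vh=\{\bm A-E(\bm\zeta\vxi')\}^{-1}\bm v$. Since $T\le\kappa$, for $\kappa d^2$ small enough,
\begin{equation}\label{h}
\|\vh\|\le2d,\qquad|\vh'\vxi|\le\eta,\qquad\|\vh-\bm A^{-1}\bm v\|\le Cd^2\sqrt\kappa .
\end{equation}
Define $dP_{\vg}=(1+\vh'\vxi)\,dP$. Under $P_{\vg}$, the mean of $\bm w-\bm v-\bm\zeta$ is $-\bm v+\{\bm A-E(\bm\zeta\vxi')\}\vh=0$. The second moment matrices $\vQ_{t,\vg}$ of the regressors are within $Cd$ of $\vQ_t$, by Cauchy--Schwarz. So the pseudo-true path of $P_{\vg}$ is $\vg$. Its score $\vp^{\vg}$ satisfies
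\[
\vp_t^{\vg}-\vp_t=\vQ_{t,\vg}^{-1}\{(\vQ_t-\vQ_{t,\vg})\vp_t-\vx_t\vx_t'(\vg_t-\vg_t^0)\}.
\]
Minkowski's inequality in $\mathcal L_{q/2}$ gives $\|\vp_t\|_q^2\le K\tr(\vS_{tt})$, and then $\|\vS^{-1/2}(\vp^{\vg}-\vp)\|_q^2\le C\kappa d^2\le\eta^2$. Together with $|\vh'\vxi|\le\eta$, this proves (i).

\textbf{Part (ii).} Let $r^*$ be the supremum in (ii). Take a Poisson sample with mean size $n=(1+\eta)N$ and apply $\check B$ to its first $N$ members, guessing if there are fewer. This estimator errs with probability at most $r^*+e^{-N/C}$. Lemma \ref{lem2} applies with $\sigma^2=(1-\eta)/n$. It gives a rule $B^*$ with error at most $4(r^*+e^{-N/C})$ under $\mathcal N(\vh,\sigma^2\vI)$, for the vector $\vh$ of each $\vg\in\Theta$.

Now let $\vX\sim\mathcal N\{\vg,(1-\delta)\vS/N\}$. The vector $\bm A^{-1}\vS^{-1/2}(\vX-\vg^0)$ has mean $\bm A^{-1}\bm v$ and covariance at most $(1-\delta)(1-\eta)^{-2}\vI/N\preceq\sigma^2\vI$. Add independent Gaussian noise to make the covariance $\sigma^2\vI$, and apply $B^*$. By the Neyman--Pearson lemma, shifting the mean by a vector of length $z\sigma$ changes $\Phi^{-1}$ of the probability of any event by at most $z$. By \eqref{h}, $z\le Cd^2\sqrt{\kappa N}$. Hence
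\[
\Phi^{-1}\big[R\{\Theta,(1-\delta)\vS/N\}\big]\le\Phi^{-1}\big[\min\{1,4(r^*+e^{-N/C})\}\big]+Cd^2\sqrt{\kappa N},
\]
which implies (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
Let $a^2=2(1+2\delta)\log T$. Let $\Theta_N$ consist of the $T-2$ paths that equal $a/\sqrt N$ in one period $t_0\in\{2,\ldots,T-1\}$ and zero elsewhere. Their sets of change points $\{t_0-1,t_0\}$ are distinct. Let $\mathcal S_N$ be the set of $\vS$ with eigenvalues in $[1/3,5]$ such that all entries of $\vS^{-1}-\vI$ are at most $T^{-1/3}$ in absolute value.

\textbf{Step 1 (the oracle).} For $\vX\sim\mathcal N\{\vg,(1+\delta)\vS/N\}$, the coordinates of $\sqrt N\vS^{-1}\vX$ have variance $1+\delta+o(1)$. Their mean is $a+o(1)$ at $t_0$ and $o(1)$ elsewhere. By a union bound, the largest coordinate is at $t_0$ with probability tending to one, uniformly over $\Theta_N$ and $\mathcal S_N$.

\textbf{Step 2 (unknown covariance).} Draw $t_0$ uniformly. Independently, draw $\vS^{-1}$ from the Wishart law with $4T$ degrees of freedom and scale $\vI/(4T)$. With probability tending to one, its eigenvalues lie in $[1/4-o(1),9/4+o(1)]$, by the usual bounds on the singular values of a Gaussian matrix. Bernstein's inequality controls its entries, so $P(\vS\in\mathcal S_N)\to1$.

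The sample mean $\bar{\bm y}$ and $\bm S=\sum_i(\bm y_i-\bar{\bm y})(\bm y_i-\bar{\bm y})'$ are sufficient. Put $\nu=4T+N-1$ and $\bm W=4T\vI+\bm S$. By conjugacy, given $\bm S$, the matrix $\vS^{-1}$ is Wishart with $\nu$ degrees of freedom and scale $\bm W^{-1}$. This has two consequences. First, $\nu E\bm W^{-1}=E\vS^{-1}=\vI$. Second, given $\bm S$, the vector $\bm z=\sqrt N(\bar{\bm y}-\vg)$ has density proportional to $(1+\bm z'\bm W^{-1}\bm z)^{-(\nu+1)/2}$. This multivariate $t$ law is the mixture of $\mathcal N(0,\bm W/\omega)$ over an independent $\omega\sim\chi^2_{\nu-T+1}$.

Reveal $\omega$ to the estimator. The pair $(\bm S,\omega)$ is independent of $t_0$. The conditional mutual information between $t_0$ and $\bar{\bm y}$ is at most the average Kullback--Leibler divergence from the law with $\vg=0$, which equals
\[
\frac{a^2}2E\{\omega\,(\bm W^{-1})_{t_0t_0}\}=(1+2\delta)\Big(1-\frac{T-1}\nu\Big)\log T\le\{1-2\delta+o(1)\}\log T .
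\]
Here we used $T/\nu\ge\tau/(4\tau+1)=4\delta$. By Fano's inequality, every estimator has average error at least $2\delta-o(1)$. Covariances outside $\mathcal S_N$ contribute only $o(1)$ to this average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo4}]
In this proof, norms, distances and projections refer to the inner product $\vu'\vV^{-1}\bm v$. For $B\ne B'$, let $k(B,B')=\max(|B\setminus B'|,|B'\setminus B|)$. Let $\bm\Pi_{B,B'}$ be the projection onto the orthogonal complement of $\mathcal V_{B\cap B'}$ in $\mathcal V_{B\cup B'}$. Its rank is at most $2pk(B,B')$. Call a path $\vg$, with $B'=B(\vg)$, \textit{admissible} if
\begin{align}
\dist(\vg,\mathcal V_B)&>2\rho_{k(B,B')}&&\text{for all }B\text{ with }|B|<|B'|,\label{ad1}\\
\|\bm\Pi_{B,B'}(\vX-\vg)\|&\le\rho_{k(B,B')}&&\text{for all }B\ne B'.\label{ad2}
\end{align}

\textbf{Step 1 (the number of changes).} Suppose that $\vg$ and $\vg^*$ are admissible and that $B=B(\vg^*)$ has fewer elements than $B'=B(\vg)$. The vector $\bm\Pi_{B,B'}(\vg-\vg^*)$ equals $\vg$ minus an element of $\mathcal V_B$. Its norm exceeds $2\rho_{k(B,B')}$ by \eqref{ad1}, and is at most $2\rho_{k(B,B')}$ by \eqref{ad2}, a contradiction. So all admissible paths have the same number of changes. The Gaussian rule selects a set $B$ of that size (size zero if no path is admissible) that minimizes $\dist(\vX,\mathcal V_B)$. It is measurable because its decision regions are semialgebraic.

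Let $\vV\preceq(1+\delta)\vS/N$ and $\vX\sim\mathcal N(\vg^0,\vV)$. Then $\dist(\vg^0,\mathcal V_B)^2\ge ND(B)^2/(1+\delta)$, so $\vg^0$ satisfies \eqref{ad1}. At most $T^{2k}$ sets have $k(B,B^0)=k$. By Gaussian concentration, $P(\chi^2_{2pk}>\rho_k^2)\le\alpha(2T)^{-2k}$. Hence $\vg^0$ is admissible except with probability at most $\alpha\sum_{k\ge1}4^{-k}=\alpha/3$.

\textbf{Step 2 (the dates).} Let $|B|=m^0$, $B\ne B^0$ and $\bm\Pi=\bm\Pi_{B,B^0}$. For $A\in\{B,B^0\}$,
\[
\dist(\vX,\mathcal V_A)^2=\dist(\vX,\mathcal V_{B\cup B^0})^2+\dist(\bm\Pi\vX,\bm\Pi\mathcal V_A)^2 .
\]
Put $z=\|\bm\Pi(\vX-\vg^0)\|$. The last distance is at most $z$ for $A=B^0$, and at least $\dist(\vg^0,\mathcal V_B)-z$ for $A=B$. So $B$ fits at least as well as $B^0$ only if $2z\ge\dist(\vg^0,\mathcal V_B)$. Since $z^2\sim\chi^2_{2pk(B)}$, the error $r(\vg^0,\vV)$ is at most $\alpha/3$ plus the sum in the statement. Theorem \ref{theo1}(i) completes the proof.
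\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
\textbf{Part (i).} The degrees of freedom in Theorem \ref{theo4} are bounded and $ND^2\to\infty$. Fix $\theta$ with $1<\theta<(1+2\delta)/(1+\delta)$. For large $N$, the term of $B$ in the sum is at most
\[
\exp[-\theta ND(B)^2/\{8(1+2\delta)\}]\le\alpha^{\theta D(B)^2/D^2}.
\]
It suffices to check the hypothesis of Theorem \ref{theo4} and to show that the sum is $o(\alpha)$. In setting (a), both follow because $\rho_k^2=\{2+o(1)\}\log(1/\alpha)$ and the number of terms is bounded.

In setting (b), moving the smallest change by one period shows that $D^2\le K\Delta^2$. Hence $N\Delta^2\ell$ is of larger order than $\log T+\log(1/\alpha)$. Let $j=j(B)$ be the largest distance from a true date to the set $B$, with $j(\emptyset)=\infty$. A path in $\mathcal V_B$ is constant across the $\min(j,\ell)$ periods on each side of that date. The upper bound on $\vS$ implies that $\bm v'\vS^{-1}\bm v$ is at least $K^{-1}$ times the squared Euclidean distance of $\bm v$ from the constant paths, which lie in $\mathcal V_B$. Therefore
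\[
D(B)^2\ge\Delta^2\min(j,\ell)/(2K).
\]
If $|B|<m^0$, then $j\ge\ell/2$, and the hypothesis of Theorem \ref{theo4} follows. Sets of size $m^0$ with $j\ge\ell/2$ contribute at most $T^{m^0}\exp(-N\Delta^2\ell/C)=o(\alpha)$ to the sum. For each $j<\ell/2$ there are at most $(2j+1)^{m^0}$ sets of size $m^0$. Together they contribute at most
\[
\sum_{j\ge1}(2j+1)^{m^0}\alpha^{\theta\max\{1,\,j/(2K^2)\}}=O(\alpha^\theta)=o(\alpha).
\]

\textbf{Part (ii).} Let $\vg^*$ be a path attaining the minimum $D$. Apply Theorem \ref{theo2} with $\Theta=\{\vg^0,\vg^*\}$, $d=D$ and $P'=P_{\vg^*}$, noting that $\kappa D^2\to0$. For two paths,
\[
R\{\Theta,(1-\delta)\vS/N\}=\Phi\big(-\tfrac12D\sqrt{N/(1-\delta)}\big),
\]
and the correction $CD^2\sqrt{\kappa N}$ is $o(D\sqrt N)$. The lower bound is therefore at least $\alpha^{(1-2\delta)/(1-\delta)+o(1)}-e^{-N/C}$. Since $\log(1/\alpha)=o(N)$, its ratio to $\alpha$ tends to infinity.
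\end{proof}

\end{document}
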